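# Sharp Sampling Thresholds for the Identification of Butterfly Sparse Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Riccietti and Gribonval proved that the $J$ butterfly factors of a matrix of size $N=2^J$ are determined, up to rescaling, by its $N^2$ entries. We find how many entries are actually needed. Under their hypothesis, $d=(J+1)N$ suitably chosen entries are enough. Our main result concerns uniformly random entries of a butterfly matrix without zeros, such as the Hadamard matrix. With high probability, the factors become identifiable at the exact moment when every inner rank-one block has been sampled in three of its four quarters. With $2N(\ln(NJ)+c)$ entries, the probability of identifiability tends to $\exp(-4e^{-c})$. An earlier transition occurs at the parameter count: $(1+\varepsilon)d$ random entries determine all but a vanishing fraction of the matrix, and no set of $(1-\varepsilon)d$ entries does. At both thresholds, recovery takes polynomially many arithmetic operations.

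## 1. Introduction

A butterfly factorization writes a complex matrix of size $N=2^J$, $J\ge2$, as

$$
\mathbf Z=\mathbf X^{(1)}\cdots\mathbf X^{(J)},\qquad \operatorname{supp}\mathbf X^{(\ell)}\subseteq \mathbf I_{2^{\ell-1}}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\mathbf I_{N/2^\ell}. \tag{1.1}
$$

The Hadamard matrix has this form, and so does the discrete Fourier transform (DFT) matrix after bit reversal of its columns. The factors allow $\mathbf Z$ to be applied to a vector in $O(N\log N)$ operations.

The main theorem of Zheng, Riccietti and Gribonval [16] assumes the non-degeneracy condition

$$
\mathbf X^{(\ell)}\text{ has no zero column for }\ell\le J-1\text{ and no zero row for }\ell\ge2. \tag{ND}
$$

It states that $\mathbf Z$ then determines its factors up to diagonal rescalings, and that a hierarchical algorithm recovers them, which can be done at cost $O(N^2)$. Both conclusions use the whole matrix. After rescaling, however, the factors have only
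$$d:=(J+1)N$$
free parameters. We therefore consider the problem

$$
\text{given the entries of }\mathbf Z\text{ on a set }\Omega\text{ of positions, find its factors up to rescaling.} \tag{1.2}
$$

There are two natural settings.

1. *Chosen entries.* We may select $\Omega$. Under (ND) alone, we show that $d$ entries suffice.
2. *Random entries.* The set $\Omega$ is drawn uniformly, as in matrix completion. When $\mathbf Z$ has no zero entry, we show that the factors become identifiable at $(2\ln2+o(1))\,d\approx1.39\,d$ entries, and we locate the exact sample at which this happens.

The second setting is the difficult one. The hierarchical method relies on rank-one blocks of $\mathbf Z$ with $N$ entries each. Completing one such block on its own takes at least $2\sqrt N-1$ entries, whereas at our threshold it receives only $O(\log N)$. Identifiability has to come from all the layers together. Moreover, a Jacobian rank computation would only show that the number of solutions is finite. To prove uniqueness, ambiguities by roots of unity of every order must be excluded.

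### 1.1. Related work

**Butterfly factorization.** Le, Zheng, Riccietti and Gribonval [8] extended the hierarchical method to chainable architectures and proved quasi-optimal error bounds. Persson, Beckman, Chen, Halikias and Musco [14] obtained such bounds for a recursive algorithm and for a variant based on matrix-vector products. These methods need the full matrix or its action on vectors. The interpolative method of Pang, Ho and Yang [13] already runs in $O(N\log N)$ operations on entries that it selects, but has no worst-case guarantee (see [14, Section 1.3]). Our formula for chosen entries is an elementary instance of cross interpolation [12, 13]. We add the exact count under (ND).

**Completion from random entries.** The closest work on the second setting is by Singh, Solomonik, Li and Liu [15]. They propose optimization methods for butterfly completion, also with blocks of higher rank, and report experiments in which $O(N\log N)$ entries suffice. We know of no earlier proof of such a sample bound, even without the sharp constant. For generic tensors of fixed order and fixed CP rank, Hamaguchi and Tanigawa [4] found the leading term of the sampling threshold. In our problem the number of factors grows with the size.

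**Lattices and random complexes.** Reducing a monomial completion problem to integer linear algebra is standard. See [3, 6] for rank-one tensors; Proposition 2.3 is the butterfly version. Our main theorem is analogous to the hitting-time theorems for integer homology of Łuczak and Peled [10] and Newman and Paquette [11]. From that literature we borrow the union bound over minimal obstructions [9] and the use of determinant bounds to limit the relevant primes [5, 11]. We also use the idea of sample compression [2]. The decomposition of Section 3.5.1 and the rank estimate of Section 3.5.2 are specific to the butterfly structure.

### 1.2. Summary

Our contributions are as follows.

1. Theorem 2.2 reduces the number of entries in the uniqueness theorem of [16] from $N^2$ to $d$, under the same hypothesis. This count is optimal for every butterfly matrix without zeros.
2. Theorem 3.3 gives the exact hitting time and the limit law for identifiability from random entries. It also gives the sharp threshold for determining almost all entries.
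3. Algorithm 3.1 attains both thresholds with polynomially many arithmetic operations.

Section 2 treats a fixed set $\Omega$, Section 3 treats random sets, and Section 4 discusses limitations. The appendices prove the technical lemmas.

**Notations.** We write $\mathbb F_p$ for the field with $p$ elements, and $\mathbb F$ for any field among $\mathbb Q$ and the $\mathbb F_p$, $p$ prime. "With high probability" (w.h.p.) means with probability tending to one as $J\to\infty$. Asymptotic notation refers to the same limit and is uniform in all variables other than constants declared fixed.

## 2. Identifiability from a fixed set of entries

The *butterfly graph* has nodes $(\ell,u)$, where $\ell\in\{0,\dots,J\}$ is the *level* and $u\in\{0,1\}^J$. An edge of *layer* $\ell$ goes from $(\ell-1,u)$ to $(\ell,u')$ whenever $u$ and $u'$ agree outside their $\ell$-th bit. Nodes at level $0$ are *inputs*, nodes at level $J$ are *outputs*, and the others are *inner* nodes. The edge set $E$ has $2NJ$ elements. A tuple of butterfly factors is a function $X:E\to\mathbb C$.

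Write row and column indices in binary, most significant bit first. There is exactly one directed path from input $x$ to output $y$. We identify this path with the position $\pi=(x,y)$ and with the word $x_1\dots x_Jy_1\dots y_J$. Then

$$Z_\pi=\prod_{e\in\pi}X(e).$$

The node of $\pi$ at level $\ell$ is specified by the letters indexed by $W_\ell:=\{\ell+1,\dots,\ell+J\}$. Its edge in layer $\ell$ is specified by the letters $\ell,\dots,\ell+J$.

The *block* $B(s)$ of a node is the set of the $N$ paths through it. The block $B(e)$ of an edge is the set of the $N/2$ paths through it. The *weight* of a set $S$ of paths is
$$w(S):=2|S|/N,$$
so that edge blocks have weight one.

Two tuples are *equivalent* if $X'(e)=D(s)^{-1}X(e)D(s')$ for every edge $e$ from $s$ to $s'$, where $D$ is nonzero and equals $1$ at inputs and outputs. This is the scaling equivalence of [16]. Condition (ND) says that every inner node has a nonzero incoming edge and a nonzero outgoing edge. We say that $X$ has *full support* if it vanishes on no edge, or equivalently if $\mathbf Z$ has no zero entry.

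**Definition 2.1.** Given $X$ and $\Omega$, consider all tuples $X'$ whose product $\mathbf Z'$ agrees with $\mathbf Z$ on $\Omega$. The set $\Omega$ *identifies* $X$ if all these tuples are equivalent to $X$. It *determines* a position $\pi$ if all of them satisfy $Z'_\pi=Z_\pi$.

No non-degeneracy is required of the competing tuples $X'$.

**Theorem 2.2.** *If $X$ satisfies (ND), then some set of at most $d$ positions identifies $X$. If (ND) fails, no set identifies $X$.*

*Proof.* Assume (ND). At each inner node choose a nonzero incoming edge and a nonzero outgoing edge, called its *pivots*. Extend each edge $e$ to a path $\pi_e$ by following incoming pivots backwards and outgoing pivots forwards. Define $\pi_s$ in the same way for each inner node $s$, so that $Z_{\pi_s}\ne0$.

Put $\Omega=\{\pi_e:e\in E\}$. If $e$ and $e'$ are the incoming and outgoing pivots of $s$, then $\pi_e=\pi_s=\pi_{e'}$. By iteration, every path of $\Omega$ is $\pi_e$ for an edge $e$ that is not an incoming pivot. Hence $|\Omega|\le2NJ-N(J-1)=d$.

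For an edge $e$ from $s$ to $s'$, set

$$
\widehat X(e)=\begin{cases}Z_{\pi_e}/Z_{\pi_{s'}}&\text{if }s'\text{ is inner},\\ Z_{\pi_e}&\text{if }s'\text{ is an output}.\end{cases} \tag{2.1}
$$

Let $X'$ be any tuple matching $\mathbf Z$ on $\Omega$. For an inner node $s$, let $D(s)$ be the product of $X'$ along the part of $\pi_s$ before $s$. It is nonzero because $Z_{\pi_s}\neq0$. Put $D=1$ at inputs and outputs. The parts after $s'$ cancel in (2.1), which gives $\widehat X(e)=D(s)X'(e)/D(s')$. Thus every such $X'$, including $X$, is equivalent to $\widehat X$.

Suppose now that both incoming edges of an inner node vanish. Switching one of its outgoing edges between zero and a nonzero value preserves $\mathbf Z$ and changes the support, so it gives an inequivalent tuple. The case of two vanishing outgoing edges is symmetric. ∎

For tuples with full support, identifiability depends only on $\Omega$. View paths as indicator vectors in $\mathbb Z^E$. Let $\Lambda$ be the lattice generated by all paths, let $\Lambda_\Omega$ be the lattice generated by $\Omega$, and put $M_\Omega=\Lambda/\Lambda_\Omega$.

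Once and for all, *mark* one incoming edge at each node other than the inputs. Let $E^\circ$ be $E$ without the marked edges entering inner nodes, so that $|E^\circ|=d$. Restriction to $E^\circ$ is an isomorphism

$$\Lambda\simeq\mathbb Z^{E^\circ}. \tag{2.2}$$

It is injective because flow conservation at inner nodes recovers the deleted coordinates, from the last layer backwards. For surjectivity, choose for each $e\in E^\circ$ a path that reaches $e$ through marked edges. The restrictions of these paths form a unitriangular matrix.

A *labelling* with values in an abelian group $G$ is a map $f:E\to G$. We write $f(\pi)=\sum_{e\in\pi}f(e)$ and call
$$S(f):=\{\pi:f(\pi)\ne0\}$$
its *footprint*. Two labellings are *equivalent* if they have the same path sums. By (2.2), the equivalence classes are exactly the homomorphisms $\Lambda\to G$. Path sums are preserved by the transformation

$$f(e)\ \mapsto\ f(e)+h(s)-h(s')\qquad(e\text{ from }s\text{ to }s'), \tag{2.3}$$

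for any $h$ that vanishes at inputs and outputs.

**Proposition 2.3.** *Let $X$ have full support. Then $\Omega$ determines $\pi$ if and only if $\pi\in\Lambda_\Omega$, and $\Omega$ identifies $X$ if and only if $M_\Omega=0$. In particular, every identifying set has at least $d$ elements.*

*Proof.* Suppose $\pi=\sum_{\rho\in\Omega}n_\rho\rho$. A competing tuple is nonzero on all edges of observed paths, and these include the edges of $\pi$. Therefore $Z'_\pi=\prod_\rho Z_\rho^{n_\rho}=Z_\pi$.

If $\pi\notin\Lambda_\Omega$, some character $\chi:M_\Omega\to\mathbb C^*$ satisfies $\chi(\pi)\ne1$. Represent it by a labelling with values in $\mathbb C^*$. Multiplying $X$ by this labelling preserves the observed entries and changes $Z_\pi$.

Finally, by Theorem 2.2, identifying $X$ is the same as determining every position. ∎

We write $K_{\mathbb F}(\Omega)=\operatorname{Hom}(M_\Omega,\mathbb F)$ for the space of classes of $\mathbb F$-labellings that vanish on the paths of $\Omega$. Since $M_\Omega$ is finitely generated,

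$$M_\Omega=0\iff K_{\mathbb F_p}(\Omega)=0\text{ for every prime }p. \tag{2.4}$$

## 3. Identifiability from random entries

### 3.1. Definition and properties of elementary obstructions

The block of an inner node splits into four *quarters*, according to the incoming and outgoing edges used by the path.

**Definition 3.1.** An *elementary set* is the union of two quarters of the block of an inner node.

Elementary sets have weight one. They are the $2NJ$ edge blocks, together with two diagonal pairs of quarters at each inner node. Their number is therefore $(4J-2)N$.

Over any field, an elementary set $T$ is the footprint of a labelling $g_T$. For an edge block, take the indicator $\mathbf 1_e$. For a diagonal pair, take $\mathbf 1_e-\mathbf 1_{e'}$, where $e$ enters the node and $e'$ leaves it. By Proposition 2.3, a set that identifies a tuple with full support must meet every elementary set. Equivalently, it must meet three quarters out of four in every inner block.

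The next lemma, proved in Appendix A, shows that all other obstructions are larger.

**Lemma 3.2.** *Let $f$ be a labelling over a field with $S(f)\neq\emptyset$. Either $w(S(f))\ge3/2$, or $S(f)$ is an elementary set $T$ and $f$ is equivalent to a multiple of $g_T$.*

### 3.2. Lattice factorization method

> **Algorithm 3.1.** Input: $\Omega$ and the nonzero values $(Z_\pi)_{\pi\in\Omega}$.
>
> 1. Form the incidence matrix $\mathbf A\in\{0,1\}^{\Omega\times E^\circ}$.
> 2. Find an integer matrix $\mathbf H$ with $\mathbf H\mathbf A=\mathbf I_d$. If there is none, report that the factors are not identifiable.
> 3. Return $\widehat X(e)=\prod_{\pi\in\Omega}Z_\pi^{H_{e\pi}}$ for $e\in E^\circ$, and $\widehat X(e)=1$ otherwise.

By (2.2), step 2 succeeds exactly when $M_\Omega=0$. A tuple with full support can be rescaled to equal $1$ outside $E^\circ$. It then satisfies $Z_\pi=\prod_eX(e)^{A_{\pi e}}$, so step 3 returns this rescaled tuple. To compute a single determined entry instead, we express its path as an integer combination of the rows of $\mathbf A$ and take the corresponding product.

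### 3.3. Uniqueness from a random sample

Reveal the $N^2$ positions in uniformly random order, and let $\Omega(m)$ consist of the first $m$. Let $m_*$ be the first $m$ for which $\Omega(m)$ meets at least three quarters out of four in every inner block.

**Theorem 3.3.** *The following statements hold simultaneously for all tuples $X$ with full support.*

1. *W.h.p., $\Omega(m)$ identifies $X$ if and only if $m\ge m_*$.*
2. *For fixed $c\in\mathbb R$ and $m=\lfloor2N(\ln(NJ)+c)\rfloor$,*
$$\mathbb P\big(\Omega(m)\text{ identifies }X\big)\longrightarrow\exp(-4e^{-c}).$$
3. *Fix $\varepsilon\in(0,1)$. If $m\ge(1+\varepsilon)d$, then w.h.p. $\Omega(m)$ determines all but $o(N^2)$ positions. Every set of at most $(1-\varepsilon)d$ positions leaves at least $\varepsilon N^2/12$ positions undetermined.*

*The factors, or the determined entries, are computed by the method of Section 3.2.*

The theorem covers generic factors as well as those of the Hadamard and DFT matrices. It requires no bound on the magnitudes of the entries.

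**Remark.** Full support cannot be replaced by (ND) here. If all factors are identity matrices, every diagonal entry of $\mathbf Z$ has to be observed, which takes $(1-o(1))N^2$ random samples.

### 3.4. Complexity bounds

**Chosen entries.** Given the pivots, formula (2.1) costs $O(N\log N)$ operations. Relative errors at most $\delta<1$ in the data give relative errors at most $2\delta/(1-\delta)$ in $\widehat X$.

With full support, any pivots will do. Under (ND) alone, an edge is nonzero exactly when its block contains a nonzero entry. After bit reversal of the rows, these blocks are among the fewer than $4N^2$ dyadic rectangles. A bottom-up scan therefore finds pivots in $O(N^2)$ operations.

**Random entries.** Integer linear systems can be solved in polynomial time through the Hermite or Smith normal form [7]. The exponents in Algorithm 3.1 thus have polynomial bit length. By repeated squaring, the algorithm needs $N^{O(1)}$ multiplications and divisions. This is a bound in exact arithmetic.

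### 3.5. Proof of Theorem 3.3

Let each position receive arrivals from an independent Poisson process of rate $2/N$, and let $\Omega_t$ be the set of positions seen by time $t$. First arrivals occur in uniformly random order, and

$$\mathbb P(S\cap\Omega_t=\emptyset)=e^{-t\,w(S)}.$$

For $t=O(J)$, Chebyshev's inequality gives $|\Omega_t|=2Nt+o(N)$ w.h.p. Put $t_0=\ln N+\frac12\ln J$. Most of the work goes into the following statement.

**Proposition 3.4.** *W.h.p., for every prime $p$, the space $K_{\mathbb F_p}(\Omega_{t_0})$ is spanned by the classes of the $g_T$, where $T$ ranges over the elementary sets disjoint from $\Omega_{t_0}$.*

We combine it with an estimate proved in Appendix B.

**Lemma 3.5.** *W.h.p. the elementary sets disjoint from $\Omega_{t_0}$ are pairwise disjoint. For fixed $c$ and $t=\ln(NJ)+c$, the probability that $\Omega_t$ meets all elementary sets tends to $\exp(-4e^{-c})$.*

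*Proof of parts 1 and 2.* Section 3.1 shows that $m\ge m_*$ is necessary. Since $t_0-\ln(NJ)\to-\infty$, Lemma 3.5 shows that w.h.p. $\Omega_{t_0}\subseteq\Omega(m_*)$. Any element of $K_{\mathbb F_p}(\Omega(m_*))$ is then a combination $\sum\lambda_Tg_T$ over pairwise disjoint elementary sets. Each of these sets contains a path of $\Omega(m_*)$, so every $\lambda_T$ is zero. Part 1 follows from (2.4) and Proposition 2.3. Part 2 follows from Lemma 3.5, monotonicity, and the estimate on $|\Omega_t|$. ∎

Sections 3.5.1 to 3.5.3 prove Proposition 3.4, and Section 3.5.4 proves part 3. We take $J$ sufficiently large throughout.

#### 3.5.1. A labelling is concentrated on few cells

Put $j=\lceil J^{1/10}\rceil$. Split the layers into at most $J/j$ consecutive *slabs*, each of $j$ or $j+1$ layers. A *cell* $R$ is a connected component of a slab. It is a smaller butterfly graph with $n_R\in\{2^j,2^{j+1}\}$ inputs, and $n_RN$ paths pass through it. The cells partition $E$, and there are at most $NJ$ of them.

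Let $R^\circ$ be the edge set of $R$ without the marked edges entering the inner nodes of $R$. Then $|R^\circ|\le(j+2)n_R$. For a set $\mathcal R$ of cells, write
$$n(\mathcal R)=\sum_{R\in\mathcal R}n_R,\qquad \mathcal R^\circ=\bigcup_{R\in\mathcal R}R^\circ.$$

Given a set $S$ of paths, let $a(s)$ and $a(R)$ be its densities among the paths through the node $s$ and through the cell $R$. Put $\sigma(R)=\sum_{s\in R}(a(s)-a(R))^2$, the sum running over all nodes of $R$. The next two lemmas are proved in Appendix C.

**Lemma 3.6.** *For every $S$, we have $\sum_Rn_Ra(R)\le Jw(S)/(2j)$ and $\sum_R\sigma(R)\le(j+1)w(S)$.*

**Lemma 3.7.** *Let $f$ be a labelling with values in an abelian group, and take $S=S(f)$. There is an equivalent labelling in which every edge with a nonzero label has an endpoint $s$ with $a(s)\ge1/3$.*

A labelling is *carried by* $F\subseteq E$ if it is zero on the edges outside $F$.

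**Corollary 3.8.** *A labelling with values in an abelian group and footprint of weight $w$ is equivalent to one carried by $\mathcal R^\circ\cup L$, where $\mathcal R$ is a set of cells, $L$ is a set of edges outside these cells, and*
$$n(\mathcal R)\le3Jw/j,\qquad |L|\le144(j+1)w.$$

*Proof.* Take the labelling given by Lemma 3.7. Let $\mathcal R$ consist of the cells with $a(R)\ge1/6$, and let $L$ consist of the nonzero edges in the other cells. Lemma 3.6 gives the first bound.

Each edge of $L$ has an endpoint $s$ with $a(s)-a(R)\ge1/6$, where $R$ is the cell of the edge. By Lemma 3.6 there are at most $36(j+1)w$ such pairs $(R,s)$. Since degrees are at most four, the second bound follows. Finally, apply (2.3) at the inner nodes of the cells of $\mathcal R$, level by level, to set their marked edges to zero. ∎

#### 3.5.2. The sample has nearly full rank on every union of cells

Let $K_{\mathbb F}(\Omega,F)$ be the space of $\mathbb F$-labellings carried by $F$ that vanish on the paths of $\Omega$. It is the kernel of the incidence matrix indexed by $\Omega\times F$. The Smith normal form and Hadamard's inequality give the following fact.

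**Fact 3.9.** *Let $\Delta$ be the product of the nonzero invariant factors of this incidence matrix. Then $1\le\Delta\le J^{|F|}$ and*
$$0\le\dim K_{\mathbb F_p}(\Omega,F)-\dim K_{\mathbb Q}(\Omega,F)\le\log_p\Delta.$$
*If $p\nmid\Delta$, every element of $K_{\mathbb F_p}(\Omega,F)$ is the reduction of an integer element of $K_{\mathbb Q}(\Omega,F)$.*

**Proposition 3.10.** *Fix $\theta>1/2$. There is a constant $C$ such that w.h.p., for all $\mathbb F$ and all sets of cells $\mathcal R$,*

$$\dim K_{\mathbb F}(\Omega_{\theta J},\mathcal R^\circ)\le C\,n(\mathcal R). \tag{3.1}$$

Without observations, this dimension is about $j\,n(\mathcal R)$.

*Proof.* Choose $\eta>0$ such that $\gamma:=2\theta(1-2\eta)>1$. Then choose $\lambda>0$ such that $\gamma(1-e^{-\lambda})>\lambda$.

*Step 1: the footprints are not too large.* Fix a prime $p\le N$ and a nonempty $\mathcal R$, and write $n=n(\mathcal R)$. Let $U_t$ be the union of the footprints of the elements of $K_{\mathbb F_p}(\Omega_t,\mathcal R^\circ)$. This set decreases with $t$.

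Let $Y_t$ count the arrivals up to time $t$ that fall in the current set $U$. Each of them lowers the dimension of the kernel, so $Y_t\le(j+2)n$. The intensity of $Y$ is $w(U_t)$, so
$$\exp\Big(-\lambda Y_t+(1-e^{-\lambda})\int_0^tw(U_\tau)\,d\tau\Big)$$
is a martingale of mean one. By Markov's inequality, the bound

$$w(U_{\theta J})\le2(1-2\eta)\,jn/J \tag{3.2}$$

fails with probability at most $\exp\big(\lambda(j+2)n-\gamma(1-e^{-\lambda})jn\big)\le e^{-n}$. Summing over $p\le N$ and $\mathcal R$ gives at most $N\sum_{b\ge1}(NJ)^be^{-b2^j}=o(1)$. Assume from now on that (3.2) holds for all these pairs.

*Step 2: one cell can be removed at small cost.* Fix $p\le N$ and a nonempty $\mathcal R$. Write $K=K_{\mathbb F_p}(\Omega_{\theta J},\mathcal R^\circ)$ and $U=U_{\theta J}$. Lemma 3.6, applied to $U$, gives
$$\sum_{R\in\mathcal R}\big(n_Ra(R)+\sigma(R)\big)\le(1-2\eta)n+\frac{2j(j+1)n}{J}\le(1-\eta)n.$$
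Hence some $R\in\mathcal R$ satisfies $z:=1-a(R)\ge\eta$ and $\sigma(R)\le n_R$.

For each input $v$ of $R$, choose independently and uniformly a *prefix*, that is, a directed path from level $0$ to $v$. Let $\nu$ be the number of outputs $y$ of the whole graph reachable from $R$. Each pair $(v,y)$ now specifies a full path. Call the pair *good* if this path is outside $U$.

Exactly $\nu$ pairs pass through each node $s$ of $R$. Let $z_s$ be the proportion of them that are good. If $s$ is at depth $i\ge1$ in $R$, then $z_s$ is an average of $2^i$ independent variables in $[0,1]$, and $\mathbb E z_s=1-a(s)$. Its variance is at most $2^{-i}/4$. We can therefore fix the prefixes so that

$$\sum_{s\text{ of depth}\ge1}(z_s-z)^2\le\sigma(R)+n_R/4\le5n_R/4. \tag{3.3}$$

Call a node $s$ of depth at least one *merging* if two good pairs with the same $y$ enter $s$ by different edges. Let $\mathcal N$ be the set of the other nodes of depth at least one. We claim that

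$$\sum_{s\in\mathcal N}z_s\le n_R. \tag{3.4}$$

Fix $y$. The nodes of $R$ leading to $y$ form a complete binary tree whose leaves are the inputs of $R$. Call a subtree *empty* if none of its leaves $v$ gives a good pair $(v,y)$. If $s\in\mathcal N$ has a nonempty subtree, exactly one of its two child subtrees is empty. The number of good pairs below $s$ is then at most the number of leaves of that empty subtree. These empty subtrees are maximal, hence disjoint, so they have at most $n_R$ leaves in total. Averaging over $y$ proves (3.4).

Since $z\ge\eta$, each node satisfies $1\le2z_s/\eta+4(z_s-z)^2/\eta^2$. By (3.3) and (3.4),
$$|\mathcal N|\le(2/\eta+5/\eta^2)\,n_R.$$

Now impose the following linear conditions on $f\in K$:

- its sum along each of the $n_R$ chosen prefixes is zero;
- it is zero on the $n_R$ marked edges entering the outputs of $R$;
- it is zero on the unmarked edge entering each node of $\mathcal N$.

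Then $f$ is zero on all marked edges of $R$. We show by induction on the depth that it is zero on all edges of $R$. Only merging nodes need an argument. At such a node, $f$ vanishes on both good paths. The paths coincide after the node, and their sums before the entering edges are zero by induction. So the two entering edges have the same label, and one of them is marked.

Consequently, with $C_0=2+2/\eta+5/\eta^2$,
$$\dim K\le\dim K_{\mathbb F_p}\big(\Omega_{\theta J},(\mathcal R\setminus\{R\})^\circ\big)+C_0n_R.$$
Induction on $|\mathcal R|$ proves (3.1) with the constant $C_0$ for all $p\le N$.

*Step 3: the remaining fields.* By Fact 3.9, the bound for $\mathbb F_2$ implies the bound for $\mathbb Q$. For $p>N$, the dimension exceeds the rational one by at most $(j+2)n(\mathcal R)(\log_2J)/J\le n(\mathcal R)$. Thus $C=C_0+1$ works. ∎

#### 3.5.3. Only elementary obstructions survive

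*Proof of Proposition 3.4.* Write $\Omega=\Omega_{t_0}=\Omega'\cup\Omega''$, where $\Omega'$ collects the arrivals up to time $0.9\ln N$ and $\Omega''$ collects the later ones. These two sets are independent. Each contains any given position with probability at most $q:=2J/N$. For fixed sets of paths $A$ and $S$,

$$
\begin{aligned}
\mathbb P(A\subseteq\Omega',\ S\cap\Omega'=\emptyset)&\le q^{|A|}N^{-0.9\,w(S)},\\
\mathbb P(A\subseteq\Omega'',\ S\cap\Omega''=\emptyset)&\le q^{|A|}N^{-0.1\,w(S)}.
\end{aligned} \tag{3.5}
$$

Since $0.9\ln2>1/2$, the set $\Omega'$ satisfies (3.1) w.h.p. We bound the probability that it does and that the conclusion of the proposition fails.

*Step 1: clusters.* Suppose the conclusion fails for a prime $p$. Among the $\mathbb F_p$-labellings that vanish on $\Omega$ and whose class is outside the claimed span, choose $f$ with the smallest footprint. Put $w=w(S(f))$ and $\omega=\lfloor Jw\rfloor/J$. By Lemma 3.2, $1\le\omega\le w\le2\omega$.

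By Corollary 3.8, we may assume that $f$ is carried by $F^\circ:=\mathcal R^\circ\cup L$. Let $F$ consist of $L$ and all edges of the cells of $\mathcal R$. Then
$$n(\mathcal R)=O(J\omega/j),\qquad|L|=O(j\omega),\qquad|F|=O(J\omega).$$

Call two edges *close* if they have endpoints at distance at most $2j$ in the undirected graph. A *cluster* is a connected component of $F$ for this relation. A cluster is *small* if it has at most $j^2$ edges. Every cell of $\mathcal R$ lies in a single cluster and has more than $j^2$ edges, so small clusters are contained in $L$.

If the restriction of $f$ to a small cluster has empty footprint, set $f$ to zero there and delete the cluster from $L$, $F$ and $F^\circ$. This does not change the class of $f$. Let $Q_1,\dots,Q_k$ be the remaining small clusters, let $f_i$ be the restriction of $f$ to $Q_i$, and put $S_i=S(f_i)$. Let $O_i$ be the set of paths that meet both $Q_i$ and another cluster. We claim that

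$$\sum_iw(O_i)\le|F|\,Jj^22^{-j}=o(\omega). \tag{3.6}$$

To see this, take a uniform path through a fixed edge $e\in F$. Its edges within $j$ layers of $e$ are close to $e$, so they belong to no other cluster. For a later layer $\ell$, condition on the path up to level $\ell-j$. Its edge in layer $\ell$ is then uniform among $2^j$ pairwise close edges, of which at most $j^2$ belong to small clusters. Earlier layers are symmetric. The expected number of small clusters met, other than the cluster of $e$, is thus at most $Jj^22^{-j}$. Summing over $e$ proves (3.6).

Let $k_1$ be the number of indices $i$ for which $S_i$ is elementary, and put $u=k+(k-k_1)/2$. The sets $S_i\setminus O_i$ are pairwise disjoint, and their union $S'$ is contained in $S(f)$. Lemma 3.2 and (3.6) give

$$S'\cap\Omega=\emptyset,\qquad w(S')\ge u-o(\omega). \tag{3.7}$$

In particular, $k=O(\omega)$.

*Step 2: observed paths link the elementary clusters.* Suppose that $S_i$ is elementary and $w(O_i)<1/2$. Then $S_i$ meets $\Omega$. Otherwise, by Lemma 3.2, $f-f_i$ would be another counterexample, with footprint of weight at most $w-1+2w(O_i)<w$. By (3.7), an observed path in $S_i$ lies in $O_i$. Thus, by (3.6), at least $k_1-o(\omega)$ small clusters are joined to another cluster by an observed path.

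Consider the graph on the clusters defined by these links, and properly 2-colour a spanning forest of it. One colour class contains a set $I$ of
$$k_2\ge k_1/2-o(\omega)$$
small clusters, each linked to a cluster of the other colour. Choose one such linking path for each member of $I$. This gives a set $\Pi\subseteq\Omega$ of at most $k_2$ paths. Put $\Pi'=\Pi\cap\Omega'$ and $\Pi''=\Pi\setminus\Omega'$.

We make this choice only when $\omega\le\sqrt N$. For $\omega>\sqrt N$, we take $I=\Pi=\emptyset$ and $k_2=0$.

Call $(\omega,\mathcal R,L,(S_i)_i,I,\Pi',\Pi'')$ a *description*. It determines $F$, $F^\circ$ and $S'$, and it involves neither $p$ nor the values of $f$. The following count is proved in Appendix D.

**Lemma 3.11.** *For given $\omega,k,k_1,k_2$, the sum of $q^{|\Pi|}$ over all descriptions that can arise in this way is at most $N^{3u/4}e^{o(J\omega)}$.*

*Step 3: the probability of a description.* By (3.1), for every $\mathbb F$,
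$$\dim K_{\mathbb F}(\Omega',F^\circ)\le r:=Cn(\mathcal R)+|L|=O(J\omega/j).$$
Starting from $\Omega'\cup\Pi''$, add paths of $\Omega''$ one at a time, as long as some path lowers the dimension of the kernel over $\mathbb F_p$ or over $\mathbb Q$. This gives a set $\Xi\subseteq\Omega''\setminus\Pi''$ of at most $2r$ paths, all meeting $F$. For both fields,
$$K_{\mathbb F}(\Omega'\cup\Pi''\cup\Xi,F^\circ)=K_{\mathbb F}(\Omega,F^\circ).$$

Let $\Delta$ be the integer of Fact 3.9 for $(\Omega'\cup\Pi''\cup\Xi)\times F^\circ$. Take $\mathbb F=\mathbb F_p$ if $p\mid\Delta$, and $\mathbb F=\mathbb Q$ otherwise. Let $U$ be the union of the footprints of the elements of the kernel just displayed. It is disjoint from $\Omega$. It contains $S(f)$, by the lifting statement of Fact 3.9 when $\mathbb F=\mathbb Q$. Hence $w(U)\ge\omega$.

Now fix the description and condition on $\Omega'$. The set $U$ is determined by $\Xi$ and $\mathbb F$. For each $\Xi$, there are at most $1+|F|\log_2J=e^{o(J\omega)}$ possible fields. At most $N|F|/2$ paths meet $F$, so
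$$\sum_\Xi q^{|\Xi|}\le\sum_{b\le2r}\frac{(J|F|)^b}{b!}\le J^{4r}e^{|F|/J}=e^{o(J\omega)}.$$
By (3.5), the conditional probability that a suitable pair $(\Xi,\mathbb F)$ exists and $\Pi''\subseteq\Omega''$ is at most $q^{|\Pi''|}N^{-0.1\omega}e^{o(J\omega)}$.

In addition, $\Omega'$ must contain $\Pi'$ and avoid $S'$. By (3.5) and (3.7), the probability that $\Omega'$ satisfies (3.1) and that this description occurs is at most
$$q^{|\Pi|}\,N^{-0.9u-0.1\omega}\,e^{o(J\omega)}.$$

*Step 4: summation.* For each $\omega$ there are $O(\omega^3)$ triples $(k,k_1,k_2)$. Since $3/4<0.9$, Lemma 3.11 bounds the total probability for this $\omega$ by
$$N^{-0.1\omega}e^{o(J\omega)}\le N^{-\omega/20}.$$
The sum over $\omega\in\{1,1+1/J,1+2/J,\dots\}$ is $O(N^{-1/20})$. ∎

#### 3.5.4. Almost all entries are determined at the parameter count

*Proof of the lower bound in part 3.* If $|\Omega|\le(1-\varepsilon)d$, then $r:=\dim K_{\mathbb Q}(\Omega)\ge\varepsilon d$. Combine representatives of a basis into one labelling with values in $\mathbb Q^r$, and let $S$ be its footprint. No path of $S$ lies in $\Lambda_\Omega$, so none is determined.

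We have $\sum_sa(s)=(J+1)|S|/N$. By Lemma 3.7, an equivalent labelling is carried by at most $12(J+1)|S|/N$ edges. Its $r$ coordinates are linearly independent, so this number is at least $\varepsilon d$. Hence $|S|\ge\varepsilon N^2/12$. ∎

*Proof of the upper bound in part 3.* Put $\delta=\varepsilon/8$ and $t_i=(\frac12+i\delta)J$ for $i=1,2,3$. W.h.p. $|\Omega_{t_3}|\le(1+\varepsilon)d$. Condition on a set $\Omega_{t_1}$ satisfying (3.1). The set of all paths has weight $2N$. By Proposition 2.3 and Markov's inequality, it suffices to show that the paths outside $\Lambda_{\Omega_{t_3}}$ have expected weight $o(N)$.

*Step 1: the dimension modulo each prime decays.* For $t\ge t_1$, let $r_p(t)=\dim K_{\mathbb F_p}(\Omega_t)$, and let $w_p(t)$ be the weight of the union of the corresponding footprints. Apply Corollary 3.8 to a vector-valued labelling whose coordinates represent a basis. Together with (3.1), this gives
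$$r_p(t)\le Cn(\mathcal R)+|L|\le C'Jw_p(t)/j$$
for a constant $C'$. In particular, $r_2(t_1)=o(d)$. Moreover, $r_p$ drops by one at rate $w_p(t)\ge jr_p(t)/(C'J)$. Therefore

$$\mathbb E\,r_p(t_2)\le d\,e^{-\delta j/C'}. \tag{3.8}$$

*Step 2: paths of large order.* Put $\kappa=e^{\sqrt j}$. Let $V_t$ be the set of paths whose class in $M_{\Omega_t}$ has order greater than $\kappa$, possibly infinite. This set decreases with $t$. We count the arrivals during $(t_1,t_2]$ that fall in the current set $V$.

An arrival of infinite order lowers the rank of $M_{\Omega_t}$. There are at most $r_2(t_1)=o(d)$ of these.

For the others, consider the covolume of $\Lambda_{\Omega_t}$ in its real span. It starts at $1$ at time zero and is always at least $1$. An arrival of infinite order multiplies it by at most $\sqrt J$, and this happens at most $d$ times. An arrival of finite order divides it by that order. So at most $d\ln J/(2\ln\kappa)=o(d)$ arrivals have finite order greater than $\kappa$.

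The expected number of arrivals in $V$ is $\mathbb E\int_{t_1}^{t_2}w(V_t)\,dt\ge\delta J\,\mathbb E\,w(V_{t_2})$. Hence $\mathbb E\,w(V_{t_2})=o(N)$.

*Step 3: paths of small order.* The paths outside $V_{t_2}$ generate a finite subgroup $G$ of $M_{\Omega_{t_2}}$. Its $p$-part has at most $r_p(t_2)$ cyclic factors, each of order at most $\kappa$. By (3.8),
$$\mathbb E\log_2|G|\le\log_2\kappa\sum_{p\le\kappa}\mathbb E\,r_p(t_2)=o(d).$$
After time $t_2$, each arrival outside $V_{t_2}$ and outside the current lattice at least halves the order of the image of $G$ in $M_{\Omega_t}$. The expected number of these arrivals is thus $o(d)$. The intensity argument of Step 2, applied on $(t_2,t_3]$, shows that the paths outside $V_{t_2}\cup\Lambda_{\Omega_{t_3}}$ have expected weight $o(N)$. This completes the proof of Theorem 3.3. ∎

## 4. Conclusion

The uniqueness theorem of [16] needs only $(J+1)N$ of the $N^2$ entries. For matrices without zeros, random sampling increases this number by the asymptotic factor $2\ln2$, and the last obstructions to disappear are the elementary sets. If a vanishing fraction of undetermined entries is allowed, random sampling costs nothing to first order. Three questions remain open.

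**Noise.** Formula (2.1) is stable under entrywise relative perturbations. Algorithm 3.1 can involve large exponents, and we prove no stability for it. Our results also give no convergence guarantee for the methods of [15].

**Finite sizes.** The probabilistic statements of Theorem 3.3 are asymptotic, and their proof requires very large $J$. Useful bounds at moderate sizes would need sharper estimates.

**Higher ranks.** The lattice description relies on the rank-one blocks of the model (1.1). For blocks of higher rank, as in [8, 15], the entries are no longer monomials and another argument is needed.

## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[2] S. Floyd and M. Warmuth, *Sample compression, learnability, and the Vapnik–Chervonenkis dimension*, Machine Learning, 21 (1995), pp. 269–304.

[3] A. Gomez-Leos and O. López, *Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss–Jordan*, arXiv:2408.05431.

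[4] H. Hamaguchi and S. Tanigawa, *Sample complexity of low-rank tensor recovery from uniformly random entries*, arXiv:2408.03504.

[5] C. Hoffman, M. Kahle, and E. Paquette, *The threshold for integer homology in random d-complexes*, arXiv:1308.6232.

[6] T. Kahle, K. Kubjas, M. Kummer, and Z. Rosen, *The geometry of rank-one tensor completion*, arXiv:1605.01678.

[7] R. Kannan and A. Bachem, *Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix*, SIAM J. Comput., 8 (1979), pp. 499–507.

[8] Q.-T. Le, L. Zheng, E. Riccietti, and R. Gribonval, *Butterfly factorization with error guarantees*, arXiv:2411.04506.

[9] N. Linial and R. Meshulam, *Homological connectivity of random 2-complexes*, Combinatorica, 26 (2006), pp. 475–487.

[10] T. Łuczak and Y. Peled, *Integral homology of random simplicial complexes*, arXiv:1607.06985.

[11] A. Newman and E. Paquette, *The integer homology threshold in $Y_d(n,p)$*, arXiv:1808.10647.

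[12] I. Oseledets and E. Tyrtyshnikov, *TT-cross approximation for multidimensional arrays*, Linear Algebra Appl., 432 (2010), pp. 70–88.

[13] Q. Pang, K. L. Ho, and H. Yang, *Interpolative decomposition butterfly factorization*, arXiv:1809.10573.

[14] D. Persson, P. G. Beckman, T. Chen, D. Halikias, and C. Musco, *A recursive butterfly factorization with optimality guarantees*, arXiv:2607.29361.

[15] N. Singh, E. Solomonik, X. S. Li, and Y. Liu, *Efficient tensor completion algorithms for highly oscillatory operators*, arXiv:2510.17734.

[16] L. Zheng, E. Riccietti, and R. Gribonval, *Efficient identification of butterfly sparse matrix factorizations*, arXiv:2110.01230.

## Appendix A. Proof of Lemma 3.2

View $f(\pi)$ as a function of the word $\pi\in\{0,1\}^{2J}$. If it is a nonzero constant, its footprint has weight $2N$. Otherwise, let $\alpha$ and $\beta$ be the first and last letters on which it depends.

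If $\beta-\alpha\le J$, then $f(\pi)$ depends only on the edge of $\pi$ in one layer. Its footprint is a disjoint union of edge blocks, so it is elementary or has weight at least two.

Suppose that $\beta-\alpha\ge J+1$. Let $\partial_\alpha f$ be the difference between the values of $f$ with letter $\alpha$ set to $1$ and to $0$. Edges that depend on letter $\alpha$ involve no letter beyond $\alpha+J$. So $\partial_\alpha f$ is a nonzero function of the letters in $W_\alpha$, that is, of the node at level $\alpha$. Likewise, $\partial_\beta f$ is a nonzero function of the node at level $\beta-J-1$. Both levels are inner.

Let $A$ be the union of the blocks of the nodes at which one of these differences is nonzero. Flipping letter $\alpha$ or $\beta$ changes neither difference. Each orbit of four paths in $A$ under these flips therefore contains at least two paths of $S(f)$.

If $A$ involves two distinct nodes, then $w(A)\ge3$, because distinct subcubes of equal size share at most half their points. This gives $w(S(f))\ge3/2$. Otherwise $A=B(s)$ for one node $s$, and $\beta=\alpha+J+1$. Then $S(f)$ is a union of quarters of blocks at level $\alpha$, including at least two quarters of $B(s)$. It is elementary or has weight at least $3/2$.

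In particular, every nonempty footprint has weight at least one. If $S(f)=T$ is elementary, choose $\lambda$ so that $f-\lambda g_T$ vanishes on one path of $T$. Its footprint has weight less than one and is therefore empty. ∎

## Appendix B. Proof of Lemma 3.5

For $t_0\le t\le J$, let $\xi(t)$ be the expected number of unordered pairs of distinct intersecting elementary sets that both avoid $\Omega_t$. Assign each elementary set to an inner node whose block contains it. At most six sets are assigned to each node.

Intersecting sets are assigned to nodes on a common path. There are at most $N(J-i)2^i$ such pairs of nodes whose levels differ by $i$, and their blocks intersect in weight $2^{1-i}$. Moreover, elementary sets are affine subspaces of $\mathbb F_2^{2J}$ of equal dimension, so distinct ones intersect in weight at most $1/2$. Thus
$$\xi(t)\le36\sum_{i=0}^{J-1}N(J-i)2^i\exp\big(-2t+t\min(\tfrac12,2^{1-i})\big).$$
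The terms with $2^i\le J$ contribute $O(NJ^2e^{-3t/2})=o(1)$. The others contribute $O(N^2e^{-2t})=O(1/J)$. Hence $\xi(t)=o(1)$, which proves the first assertion.

Let $\mu=(4J-2)Ne^{-t}$. The inequalities of Harris and Janson [1, Chapter 8], applied to the complement of $\Omega_t$, give
$$(1-e^{-t})^{(4J-2)N}\le\mathbb P(\Omega_t\text{ meets all elementary sets})\le e^{-\mu+\xi(t)}.$$
For $t=\ln(NJ)+c$, both bounds tend to $\exp(-4e^{-c})$. ∎

## Appendix C. Proofs of Lemmas 3.6 and 3.7

*Proof of Lemma 3.6.* In each slab, $\sum_Rn_Ra(R)=|S|/N=w(S)/2$. This gives the first bound.

For the second, expand the indicator of $S$ in the Walsh basis of $\{0,1\}^{2J}$. Its coefficients $c_A$, $A\subseteq\{1,\dots,2J\}$, satisfy $\sum_Ac_A^2=|S|/N^2$. In a slab between levels $\alpha$ and $\beta$, the cell of a path is specified by the letters in $W_\alpha\cap W_\beta$. For $\alpha\le\ell\le\beta$, Parseval's identity gives
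$$\sum_{s\text{ at level }\ell}\big(a(s)-a(R_s)\big)^2=N\sum_{A\subseteq W_\ell,\ A\not\subseteq W_\alpha\cap W_\beta}c_A^2,$$
where $R_s$ is the cell of this slab containing $s$.

For fixed $A$, the levels $\ell$ with $A\subseteq W_\ell$ form an interval. The coefficient $c_A$ contributes only in slabs that meet this interval without being contained in it. There are at most two such slabs, and it contributes at no more than $j+1$ levels in each. The total is at most $2(j+1)|S|/N=(j+1)w(S)$. ∎

*Proof of Lemma 3.7.* For a uniform path through $s$, the sums $\varphi_s$ and $\psi_s$ of the labels before and after $s$ are independent, and $\mathbb P(\varphi_s=-\psi_s)=1-a(s)$. Hence some value $h(s)$ satisfies $\mathbb P(\varphi_s=h(s))\ge1-a(s)$. At inputs and outputs we can take $h(s)=0$.

After the transformation (2.3), we have $\mathbb P(\varphi_s\ne0)\le a(s)$ at every node. If an edge from $s$ to $s'$ now has a nonzero label, then
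$$a(s')\ge\mathbb P(\varphi_{s'}\ne0)\ge\tfrac12\mathbb P(\varphi_s=0)\ge\tfrac12(1-a(s)).$$
Therefore $\max(a(s),a(s'))\ge1/3$. ∎

## Appendix D. Proof of Lemma 3.11

We use two preliminary counts.

*Growing clusters.* Suppose we know the cells of $\mathcal R$ and one root edge in each of some clusters without cells. We recover all clusters containing these edges by breadth-first search, recording for each edge which close edges are new members of $L$. Each edge is close to $2^{O(j)}$ edges. The record is a binary string of length $A=2^{O(j)}J\omega$, padded with zeros, containing at most $b=O(j\omega)$ ones. The number of such strings is at most
$$(A/\omega)^b(1+\omega/A)^A=e^{O(j^2\omega)}.$$

*Footprints of a small cluster.* Let $Q_i$ have $b\le j^2$ edges. Each path has a trace in $\{0,1\}^{Q_i}$. Consider the lattice generated by the traces of the paths outside $S_i$. Since $f_i$ vanishes on this lattice, a path is outside $S_i$ exactly when its trace belongs to it.

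A maximal linearly independent family of these traces generates a sublattice of index at most $b!$, since the index divides a nonzero minor of a $0/1$ matrix. Adding a trace outside the current sublattice at least halves the index. So the lattice is generated by at most $b+\log_2b!\le2b^2$ binary vectors. There are therefore at most $2^{2b^3}=e^{O(j^6)}$ possibilities for $S_i$, over all primes together.

We now specify a description in the following order.

1. The set $\mathcal R$ has $O(J\omega2^{-j})$ cells, chosen among at most $NJ$. This gives $e^{o(J\omega)}$ choices.
2. At most $|L|/j^2=O(\omega/j)$ clusters are not small and contain no cell. Choosing a root edge in each gives $e^{o(J\omega)}$ choices.
3. Roots for the small clusters outside $I$ give at most $\binom{2NJ}{k-k_2}$ choices. We then grow all clusters outside $I$.
4. The set $\Pi$ consists of at most $k_2$ paths, each meeting a cluster already specified. Summing $q^{|\Pi|}$ over its choices and its splittings into $\Pi'$ and $\Pi''$ gives at most $(O(J^2\omega))^{k_2}=\omega^{k_2}e^{o(J\omega)}$.
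5. Each cluster of $I$ has a root edge on a path of $\Pi$. There are at most $\binom{Jk_2}{k_2}\le(eJ)^{k_2}$ choices for the set of these roots. We then grow these clusters.
6. The footprints $S_i$ give $e^{O(j^6\omega)}$ choices.

Since $j^6=o(J)$ and $k=O(\omega)$, the required sum is at most
$$\binom{2NJ}{k-k_2}\,\omega^{k_2}\,e^{o(J\omega)}.$$

If $\omega>\sqrt N$, then $k_2=0$ and
$$\binom{2NJ}{k}\le(2NJ/\omega)^ke^\omega\le N^{k/2}e^{o(J\omega)}.$$
If $\omega\le\sqrt N$, the sum is at most
$$N^{k-k_2/2}e^{o(J\omega)}\le N^{k-k_1/4}e^{o(J\omega)}.$$
Finally, $k_1\le k$ and $u=(3k-k_1)/2$ give $k/2\le k-k_1/4\le3u/4$. This proves the bound in both cases. ∎
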